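\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tlock}{T_{\mathrm{lock}}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\xmin}{x^\star_{\min}}
\newcommand{\Ss}{S^\star}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}\newcommand{\bI}{\bm{I}}\newcommand{\bO}{\bm{O}}
\newcommand{\bP}{\bm{P}}\newcommand{\bQ}{\bm{Q}}\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}\newcommand{\bW}{\bm{W}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\tG}{\widetilde{\bm{G}}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\bd}{\bm{d}}
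\newcommand{\be}{\bm{e}}\newcommand{\bff}{\bm{f}}\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}\newcommand{\bl}{\bm{l}}\newcommand{\bn}{\bm{n}}
\newcommand{\bp}{\bm{p}}\newcommand{\bq}{\bm{q}}\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bze}{\bm{\zeta}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The First Consecutive Support Match of Polyak-Tuned Momentum Iterative Hard Thresholding Is Correct and Arrives in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
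Momentum iterative hard thresholding (MIHT) wanders through many supports before it locks in to the correct one. The \texttt{CosMIHT} algorithm of Mukhopadhyay and Mukherjee waits until two consecutive supports agree, and only then switches to Polyak's heavy-ball parameters. We ask whether such a match can be trusted, and how early a correct one can come.

We study noiseless measurements of a $K$-sparse Gaussian signal by an $M\times N$ Gaussian matrix, with proportional dimensions. Here Polyak's parameters tend to step size $1$ and momentum $K/M$, so they can be used from the start. If $M\ge CK\ln^3(eN/K)$, we prove that with high probability the resulting iteration never has a false match, and that it locks in after
\[
\frac{2\ln K+\ln\ln K}{\ln(M/K)}+O_P(1)
\]
iterations. Conversely, no adaptive algorithm that accesses the matrix through matrix--vector products can save more than a bounded number of iterations. From a warm start, the leading term is attained for every ratio $K/M<1$. This determines the matrix--vector complexity of exact support recovery, with its constant, everywhere below the Donoho--Tanner curve.
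\end{abstract}

\begin{IEEEkeywords}
Iterative hard thresholding; consecutive support matching; heavy-ball; support identification; approximate message passing; query complexity.
\end{IEEEkeywords}

\section{Introduction}

Let $\by=\bA\xs\in\R^M$ be linear measurements of a vector $\xs\in\R^N$ with $K$ nonzero entries. Once the support is known, recovery is a least squares problem. Iterative hard thresholding (IHT)~\cite{BD} searches for the support by alternating gradient steps with the projection $\cH_K$ onto $K$-sparse vectors. Momentum IHT (MIHT)~\cite{JX} adds a velocity that is never thresholded:
\begin{equation}\label{eq:miht}
\bv^{t+1}=\beta\bv^t+\mu\bA^\top(\by-\bA\bx^t),\qquad \bx^{t+1}=\cH_K(\bx^t+\bv^{t+1}).
\end{equation}

Mukhopadhyay and Mukherjee~\cite{MM} divide a run into a wandering phase and a lock-in phase. Their algorithm \texttt{CosMIHT} begins with cautious values of $(\mu,\beta)$. When two consecutive supports agree, it estimates Polyak's parameters~\cite{Polyak} for the Gram matrix of that support and adopts them. They bound the lock-in time under the restricted isometry property (RIP), but the bound does not exclude earlier matches on wrong supports. Such matches do occur for some parameters (Remark~\ref{rem:false}). This raises the question we study: \emph{can the first consecutive support match be trusted, and how early can a correct one come?}

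Existing tools do not answer it. The lock-in bound of~\cite{MM} waits for the $\ell_2$ error to fall below the smallest nonzero magnitude $\xmin$. For Gaussian entries $\norm{\xs}/\xmin$ is of order $K^{3/2}$. Such an argument therefore needs $3\ln K/\ln(M/K)$ iterations even at the known-support rate $\sqrt{K/M}$, and the global rates of~\cite{BD,MM,ORS} are slower by a factor of order at least $\sqrt{\ln(N/K)}$. Iteration bounds for hard thresholding pursuit~\cite{BFH,SL} count a whole least squares solve as one step.

Approximate message passing (AMP)~\cite{DMM} with Lipschitz denoisers is understood for a bounded number of steps~\cite{BM}, for $o(\ln N/\ln\ln N)$ steps~\cite{RV}, and in some models for polynomially many steps~\cite{LW}. We need to follow a discontinuous map for order $\ln N$ steps, down to single coordinates. On the lower bound side, \cite{CMW} gives exact results for a bounded number of coordinatewise iterations, and \cite{BHSW} treats general matrix--vector algorithms for ill-conditioned regression. We know of no earlier sharp bound for exact support recovery.

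Our starting point is that, for a Gaussian matrix, Polyak's parameters on the true support are asymptotically $(\mu,\beta)=(1,K/M)$. This pair is familiar from average-case optimization~\cite{PS}. In~\eqref{eq:miht} it turns the momentum into the Onsager correction of AMP, except for the contribution of the jump of the hard threshold. We show that the error which the jump causes at time $s$ is essentially gone by time $2s$.

Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item \textbf{No false matches.} For $M\ge CK\ln^3(eN/K)$, each iteration thresholds the signal plus nearly fresh Gaussian noise (Proposition~\ref{prop:fresh}). As a result, the first match is on the true support (Theorem~\ref{thm:main}).
\item \textbf{Lock-in time.} In the same regime, the error contracts at the known-support rate from the first step. The lock-in time takes one of two values determined by $\xmin$ (Theorem~\ref{thm:main}).
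\item \textbf{Warm starts.} The leading term $2\ln K/\ln(M/K)$ is attained for every $K/M<1$ from a start of small constant relative error (Theorem~\ref{thm:warm}).
\item \textbf{Optimality.} Every matrix--vector algorithm needs the number of iterations in Theorem~\ref{thm:main}, up to an additive constant (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:prelim} gives the model and two lemmas, and Section~\ref{sec:algo} states the algorithm. Section~\ref{sec:theory} treats the wandering phase, the lock-in time, the lock-in phase and the lower bound. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}[Gaussian model]\label{ass}
The dimensions $K<M\le N$ tend to infinity with $\rho=K/M$ and $N/M$ fixed. The entries of $\bA$ are i.i.d.\ $\cN(0,1/M)$. Independently, $\xs$ has a uniformly random support $\Ss$ of size $K$ and i.i.d.\ $\cN(0,1)$ nonzero entries. The measurements are $\by=\bA\xs$.
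\end{assumption}

\paragraph*{Notation}
Assumption~\ref{ass} holds throughout. ``With high probability'' (w.h.p.) means with probability tending to one, and $O_P(1)$ denotes a tight sequence. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\bPi$ for the coordinate projection onto $\Ss$. The map $\cH_m$ keeps $m$ entries of largest magnitude, with ties broken by index. Put
\[
r_t=\sqrt K\rho^{t/2},\quad \eta=\frac{\ln^2N}{\sqrt N},\quad \psi(m)=\sqrt{m\ln\frac{eN}{m}},\quad \chi(m)=\frac{\psi(m)}{\sqrt M},\quad \norm{\bu}_*=\max_{1\le m\le N}\frac{\norm{\cH_m(\bu)}}{\chi(m)},
\]
with $\psi(0)=0$. The function $\psi$ increases on $[0,N]$, and $\binom Nm\le e^{\psi(m)^2}$. The norm $\norm{\cdot}_*$ measures how concentrated a vector is. Constants in $O(\cdot)$ may depend on the two ratios, and a vector is $O(a)$ if its Euclidean norm is.

The first lemma is the Gaussian conditioning technique of~\cite{Bolt,BM}, in a form close to that of~\cite{LW}.

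\begin{lemma}\label{lem:gauss}
Let $n=O(\ln N)$. Choose $\bq_0,\bp_0,\dots,\bq_n,\bp_n$ in this order, each as a function of $\xs$, independent randomness, and the products $\bA\bq_j$, $\bA^\top\bp_j$ with earlier vectors. Suppose that $\bQ=[\bq_i]$ and $\bP=[\bp_i]$ have orthonormal columns. Define $\bF=[\bff_i]$ and $\bG=[\bg_i]$ by
\[
\bff_i=\Big(\bI-\sum_{j<i}\bp_j\bp_j^\top\Big)\bA\bq_i,\qquad \bg_i=\Big(\bI-\sum_{j\le i}\bq_j\bq_j^\top\Big)\bA^\top\bp_i .
\]
Then $\bR=\bF^\top\bP$ is upper triangular, $\bG^\top\bQ$ is strictly upper triangular, and
\begin{equation}\label{eq:rep}
\bA\bQ=\bF+\bP\bG^\top\bQ,\qquad \bA^\top\bP=\bG+\bQ\bR .
\end{equation}
Let $\bU$ be the strictly upper triangular part of $\bG^\top\bPi\bQ$. There is a matrix $\tG=[\widetilde\bg_i]$ with i.i.d.\ $\cN(0,1/M)$ entries, independent of $\xs$, such that $\widetilde\bg_i-\bg_i\in\spn(\bq_0,\dots,\bq_i)$ and, w.h.p.,
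\begin{gather}
\|\bG-\tG\|,\quad \|\bF^\top\bF-\bI\|,\quad \|\bG^\top\bPi\bG-\rho\bI\|,\quad \|\bG^\top\bPi\bQ-\bU\|\ \le\ \eta,\label{eq:conc}\\
\|\tG_J\|\le C_0\chi(|J|)\quad\text{for every set $J$ of rows}.\label{eq:rows}
\end{gather}
Here $C_0=3+\sqrt{(n+1)/\ln(eN)}$, which is at most $4$ if $n\le\ln N$.
\end{lemma}
\begin{proof}
Triangularity and~\eqref{eq:rep} follow from the definitions. Given the past, the block of $\bA$ between the orthogonal complements of the vectors already multiplied is still Gaussian. Hence $\bff_i$ and $\bg_i$ are projections of fresh $\cN(\bm0,\bI/M)$ vectors. Filling in the missing components independently gives Gaussian matrices $\widetilde\bF$ and $\tG$.

Consider $\bF-\widetilde\bF$, $\bG-\tG$, $\widetilde\bF^\top\widetilde\bF-\bI$, $\tG^\top\bPi\tG-\rho\bI$, and the part of $\tG^\top\bPi\bQ$ on and below the diagonal. Each has expected squared Frobenius norm $O(\ln^2N/N)=o(\eta^2)$. For the last one, this holds because $\widetilde\bg_i$ is independent of $\bPi\bq_j$ when $j\le i$. Markov's inequality gives~\eqref{eq:conc}. For $|J|=m$, we have $\sqrt M\|\tG_J\|\le\sqrt m+\sqrt{n+1}+2\psi(m)$ except with probability $e^{-2\psi(m)^2}$. A union bound gives~\eqref{eq:rows}.
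\end{proof}

\begin{lemma}\label{lem:thr}
W.h.p., the $j$th smallest nonzero magnitude of $\xs$ is at least $j/(2K)$ for all $\frac12\ln N\le j\le K$. On this event the following holds for every $\bw$. Suppose that $\cH_K(\xs+\bw)$ discards $m$ indices of $\Ss$, and let $\bD=\cH_K(\xs+\bw)-\xs-\bPi\bw$. Then $\bD$ is $2m$-sparse,
\[
\norm{\bD}\le\sqrt2\norm{\cH_m(\bw)},\qquad \norm{\bD}_*\le\sqrt2\norm{\bw}_*,
\]
and either $m\le\ln N$ or $m^{3/2}\le12K\norm{\cH_m(\bw)}$.
\end{lemma}
\begin{proof}
The number of nonzero magnitudes below $j/(2K)$ is binomial with mean at most $0.4j$. Chernoff's bound gives the first claim. Pair each discarded $i\in\Ss$ with a distinct retained $i'\notin\Ss$. Then $|\Delta_i|=|x_i^\star+w_i|\le|w_{i'}|=|\Delta_{i'}|$, and $\bD$ vanishes elsewhere. This proves the bounds on $\bD$. It also shows that the discarded entries of $\xs$ have norm at most $2\norm{\cH_m(\bw)}$. If $m>\ln N$, that norm is at least $\sqrt{m/2}\cdot m/(4K)$.
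\end{proof}

We also use the elementary limit $\prob(K\xmin>u)\to\exp(-u\sqrt{2/\pi})$.

\section{Proposed Algorithm}\label{sec:algo}

The extreme eigenvalues of $\bA_{\Ss}^\top\bA_{\Ss}$ tend to $L=(1+\sqrt\rho)^2$ and $l=(1-\sqrt\rho)^2$. Polyak's formulas give
\[
\mu=\frac{4}{(\sqrt L+\sqrt l)^2}=1,\qquad \beta=\Big(\frac{\sqrt L-\sqrt l}{\sqrt L+\sqrt l}\Big)^2=\rho .
\]
These values require no knowledge of the support. Algorithm~\ref{alg} is~\eqref{eq:miht} with this pair, written in terms of $\bv^{t+1}=\bA^\top\bz^t$.

\begin{algorithm}[h]
\caption{Polyak-tuned MIHT}\label{alg}
\begin{algorithmic}[1]
\Require $\by$, $\bA$, $K$, and a start $(\bx^0,\bz^{-1})$, which is zero by default
\For{$t=0,1,2,\dots$}
\State $\bz^t=\by-\bA\bx^t+(K/M)\bz^{t-1}$
\State $\bx^{t+1}=\cH_K(\bx^t+\bA^\top\bz^t)$; let $S_{t+1}$ be the retained index set
\EndFor
\end{algorithmic}
\end{algorithm}

The lock-in time is $\tlock=\inf\{t\ge1:S_s=\Ss\text{ for all }s\ge t\}$. A \emph{$t$-round algorithm} receives $\by$ and $K$, and makes at most $t$ products with $\bA$ and $t$ products with $\bA^\top$. It may choose the vectors adaptively and at random, using unlimited computation, but it has no other access to $\bA$. Algorithm~\ref{alg} computes $S_t$ in $t$ rounds. A \emph{warm start} is a pair $(\bx^0,\bz^{-1})$ computed in a number of rounds that does not depend on $K$.

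\section{Theoretical Results}\label{sec:theory}

\subsection{Convergence analysis of Algorithm~\ref{alg}}

Put $\bh^t=\bx^t-\xs$ and $\bw^t=\bh^t+\bA^\top\bz^t$, so that $\bx^{t+1}=\cH_K(\xs+\bw^t)$. Let $m_t$ and $\bD^t$ be the quantities of Lemma~\ref{lem:thr} for $\bw^t$. Then
\begin{equation}\label{eq:dyn}
\bz^t=-\bA\bh^t+\rho\bz^{t-1},\qquad \bh^{t+1}=\bPi\bw^t+\bD^t .
\end{equation}
We follow the run up to time $n_0=\lceil5\ln N/\ln(1/\rho)\rceil$, at which $r_{n_0}\le N^{-2}$.

\subsubsection{Wandering phase}
Apply Lemma~\ref{lem:gauss} to the Gram--Schmidt orthonormalizations of $\bh^0,\bh^1,\dots$ and of $\bz^0,\bz^1,\dots$. When a vector lies in the span of its predecessors, take any new direction. For the zero start, put $k=0$. For a warm start, place first a fixed number $k$ of pairs, which span $\xs$, the vectors multiplied during the warm-up, and $\bz^{-1}$. In both cases $n=n_0+k$, and
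\[
\bh^t\in\spn(\bq_0,\dots,\bq_{t+k}),\qquad \bz^t\in\spn(\bp_0,\dots,\bp_{t+k}).
\]
Define
\[
\ba^t=\bP^\top\bz^t,\quad \bb^t=\bQ^\top\bh^t,\quad \bxi^t=\bw^t-\tG\ba^t,\quad \bze^t=\rho\ba^{t-1}-\bG^\top\bh^t,\quad E_t=\|\bh^t\|+\|\bze^t\| .
\]
Thus $\bxi^t$ is what remains of $\bw^t$ after removing its Gaussian part. The vector $\bze^t$ measures how far the momentum is from an exact Onsager correction.

\begin{proposition}\label{prop:rec}
On the events of Lemmas~\ref{lem:gauss} and~\ref{lem:thr}, for $0\le t<n_0$, we have $\bxi^t\in\spn(\bq_0,\dots,\bq_{t+k})$ and
\begin{gather}
\|\bz^t\|\le(1+O(\eta))E_t,\qquad \|\bxi^t\|\le\|\bze^t\|+O(\eta E_t),\label{eq:zxi}\\
\|\bh^{t+1}\|\le\sqrt\rho\|\bz^t\|+\|\bxi^t\|+\|\bD^t\|+O(\eta E_t),\label{eq:h}\\
\|\bze^{t+1}\|\le\sqrt\rho\|\bze^t\|+D_t,\qquad D_t:=2C_0\chi(m_t)\|\cH_{m_t}(\bw^t)\|+O(\eta E_t).\label{eq:zeta}
\end{gather}
Moreover, for $k\le t\le n_0$, only the second half of the run contributes to $\bze^t$:
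\begin{equation}\label{eq:memory}
\|\bze^t\|\le2\sum_{\substack{0\le s<t\\ s\ge(t-k-1)/2}}\rho^{(t-1-s)/2}D_s .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

\begin{proposition}\label{prop:fresh}
For each $\gamma>0$ there is $c>0$ with the following property. Suppose that $\rho\ln^3(eN/K)\le c$ and that the start is zero. Then there are independent vectors $\bn^t\sim\cN(\bm0,\bI_N)$, independent of $\xs$, such that w.h.p.
\begin{equation}\label{eq:fresh}
\big\|\cH_m\big(\rho^{-(t+1)/2}\bw^t-\bn^t\big)\big\|\le\gamma\psi(m)\qquad(0\le t<n_0,\ 1\le m\le N).
\end{equation}
Also, $\|\bh^t\|/r_t$ for $t\le n_0$ and $\|\bz^t\|/r_t$ for $t<n_0$ lie in $[1-\gamma,1+\gamma]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fresh}.
\end{proof}

\subsubsection{Lock-in time}
Define
\[
\tau=\frac{\ln\big(2\ln N/(\xmin)^2\big)}{\ln(M/K)},\qquad t^\star=\frac{2\ln K+\ln\ln K}{\ln(M/K)} .
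\]
Since $K\xmin$ has an exponential limit law, $\tau=t^\star+O_P(1)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ such that, if $M\ge C_1K\ln^3(eN/K)$, then Algorithm~\ref{alg} from the zero start satisfies the following w.h.p.
\begin{enumerate}[label=(\alph*)]
\item For every $t\ge1$, $S_t=S_{t+1}$ if and only if $t\ge\tlock$.
\item $\tau-0.1<\tlock<\tau+1.1$. In particular, $\tlock=t^\star+O_P(1)$.
\item $0.98\,r_t\le\|\bx^t-\xs\|\le1.02\,r_t$ for all $t\le\tlock$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:fresh} with $\gamma=0.02$. Taking $C_1$ large makes $\rho$ small, and makes $L_m=\ln(eN/m)$ large for all $m\le K$.

\emph{The times at which the support is correct.} Let $I$ index the $\lceil\ln N\rceil$ smallest nonzero magnitudes of $\xs$. By Lemma~\ref{lem:thr}, w.h.p.\ all other nonzero magnitudes exceed $3\xmin$. Gaussian tail bounds give the following w.h.p., simultaneously for all $t<n_0$. The maximum of $|n^t_j|$ over all $j$, and its maximum over $j\notin\Ss$, lie in $(1\pm\gamma)\sqrt{2\ln N}$. Its maximum over $I$ is at most $\gamma\sqrt{2\ln N}$.

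Put $\theta_t=\rho^{t/2}\sqrt{2\ln N}$. By~\eqref{eq:fresh} with $m=1$, for $1\le t\le n_0$,
\[
\|\bw^{t-1}\|_\infty\le1.04\,\theta_t,\qquad \max_{j\notin\Ss}|w^{t-1}_j|\ge0.96\,\theta_t,\qquad \max_{i\in I}|w_i^{t-1}|\le0.04\,\theta_t .
\]
If $\xmin\ge1.1\theta_t$, every entry of $\xs+\bw^{t-1}$ on $\Ss$ has magnitude at least $1.06\theta_t$, so $S_t=\Ss$. If $\xmin\le0.9\theta_t$, one of them has magnitude at most $0.94\theta_t$, so $S_t\ne\Ss$.

Now $\xmin/\theta_t=\rho^{(\tau-t)/2}$. Hence the first case holds for $t\ge\tau+0.1$, and the second for $t\le\tau-0.1$. At most one integer lies between these ranges. W.h.p.\ $\tau+2<n_0$, and Proposition~\ref{prop:stay} below covers all $t>n_0$. So $\{t:S_t=\Ss\}$ consists exactly of the integers $t\ge\tlock$. This proves (b) and (c).

\emph{No wrong support occurs twice in a row.} W.h.p., for all $1\le m\le K$, all sets $J$ of size $m$, and all times below $n_0$,
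\begin{equation}\label{eq:order}
\|\cH_m((\bI-\bPi)\bn^t)\|\ge1.3\,\psi(m),\qquad \|\bn^{t-1}_J\|^2+\|\bn^t_J\|^2\le3\psi(m)^2 .
\end{equation}
For the first bound, the number of $j\notin\Ss$ with $|n_j^t|\ge1.3\sqrt{L_m}$ is binomial, with mean at least $Ne^{-0.9L_m}=me^{0.1L_m-1}$. It is below $m$ with probability at most $e^{-mL_m}$. For the second, a chi-square variable with $2m$ degrees of freedom exceeds $3mL_m$ with probability at most $10^me^{-1.35mL_m}$. After the union over $J$, this is at most $e^{-0.3mL_m}$. Both bounds sum to $o(1)$ over $m$ and $t$.

Suppose that $S_t=S_{t+1}\ne\Ss$. Then $t<n_0$. Let $J=S_t\setminus\Ss$ and $m=|J|\ge1$. Off $\Ss$, the set $J$ carries the $m$ largest magnitudes of both $\bw^{t-1}$ and $\bw^t$. By~\eqref{eq:fresh} and the first bound in~\eqref{eq:order}, both $\|\bn_J^{t-1}\|$ and $\|\bn^t_J\|$ are at least $1.26\,\psi(m)$. Since $2\cdot1.26^2>3$, this contradicts the second bound. This proves (a).
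\end{proof}

\begin{remark}\label{rem:false}
\texttt{CosMIHT} agrees with MIHT until its first match. So with the defaults $(1,K/M)$, its tuning step is first called w.h.p.\ at time $\tlock+1$, on the true support. This depends on the parameters. With $\bm c=\bA^\top\by$, iteration~\eqref{eq:miht} from zero gives
\[
\bx^1+\bv^2=\mu\big(\cH_K(\bm c)+(1+\beta)\bm c\big)-\mu^2\bA^\top\bA\cH_K(\bm c).
\]
On almost every instance, a small enough $\mu$ therefore gives $S_2=S_1$. The set $S_1$ does not depend on $\mu$, and by Theorem~\ref{thm:main} it is wrong w.h.p.
\end{remark}

The leading term of the lock-in time does not require $\rho$ to be small.

\begin{theorem}\label{thm:warm}
For every $\rho<1$ and $N/M$ there is $\gamma_0>0$ with the following property. If a warm start satisfies $\|\bx^0-\xs\|+\|\bz^{-1}\|\le\gamma_0\sqrt K$ w.h.p., then for every $\gamma>0$, w.h.p.,
\[
\tlock\le\frac{(2+\gamma)\ln K}{\ln(M/K)} .
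\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:warm}.
\end{proof}

\subsubsection{Lock-in phase}
The next result extends both theorems beyond time $n_0$. Its proof uses neither of them.

\begin{proposition}\label{prop:stay}
W.h.p.\ the following holds for every $t$. If $S_t=\Ss$ and $\|\bh^t\|+\|\bz^{t-1}\|\le N^{-3/2}$, then $S_s=\Ss$ for all $s\ge t$.
\end{proposition}
\begin{proof}
While the support is $\Ss$, the map $(\bh^s,\bz^{s-1})\mapsto(\bh^{s+1},\bz^s)$ is linear. In the singular bases of $\bA_{\Ss}$, it splits into scalar blocks $\rho$ and one block
\[
\begin{bmatrix}1-\sigma^2&\rho\sigma\\-\sigma&\rho\end{bmatrix}
\]
for each singular value $\sigma$. This block has determinant $\rho$ and trace $1+\rho-\sigma^2$. Its spectral radius is therefore below one when $0<\sigma^2<2(1+\rho)$. W.h.p.\ all $\sigma^2$ lie in a fixed compact subinterval of this range, so the powers of the map are bounded by a constant. Also $\norm{\bA}=O(1)$ and $\xmin\ge1/(K\ln K)$ w.h.p. By induction on $s$, $\|\bw^s\|=O(N^{-3/2})<\xmin/2$, and so $S_{s+1}=\Ss$.
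\end{proof}

\subsection{Computational Complexity Analysis}

An iteration of Algorithm~\ref{alg} costs one round and $O(N)$ further operations. The number of rounds in Theorem~\ref{thm:main} cannot be reduced by more than a constant.

\begin{theorem}\label{thm:lower}
Fix any $\rho<1$ and $N/M$. If $t^\star-t\to\infty$, then every $t$-round algorithm outputs $\Ss$ with probability tending to zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

To locate a tiny entry of $\xs$, an algorithm can spend products on fitting the other entries. It can also spend them on finding a vector nearly orthogonal to the corresponding columns. The proof shows that any mixture of the two multiplies the information about that entry by at most about $M/K$ per round.

Suppose now that $(M/N,K/M)$ lies strictly below the Donoho--Tanner phase transition of $\ell_1$ minimization. By~\cite{DMM,BM}, for each $\gamma_0>0$, a fixed number of iterations of soft-thresholding AMP gives $\|\bx^0-\xs\|\le\gamma_0\sqrt K$ w.h.p. Use this as the warm start, with $\bz^{-1}=\bm0$. Theorems~\ref{thm:warm} and~\ref{thm:lower} then give the following.

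\begin{corollary}
Strictly below the Donoho--Tanner curve, the least number of rounds that recovers $\Ss$ with probability at least $1/2$ is $(2+o(1))\ln K/\ln(M/K)$.
\end{corollary}

\begin{remark}[Scope]
The results are asymptotic and noiseless, and we have not optimized $C_1$ or run experiments. The columns of $\bA$ are not normalized exactly, unlike in the experiments of~\cite{MM}. Theorem~\ref{thm:lower} counts products with $\bA$, not arithmetic operations on its entries. We leave open whether Theorem~\ref{thm:main}(a) holds in the full range of Theorem~\ref{thm:warm}, or for other fixed pairs $(\mu,\beta)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BD} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem{JX} Jin and Xie, the 2025 paper introducing MIHT, as cited in~\cite{MM}.
\bibitem{MM} S. Mukhopadhyay and D. Mukherjee, ``Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding,'' arXiv:2606.09382, 2026.
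\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{BFH} J.-L. Bouchot, S. Foucart, and P. Hitczenko, ``Hard thresholding pursuit algorithms: Number of iterations,'' \emph{Appl. Comput. Harmon. Anal.}, 2016.
\bibitem{SL} J. Shen and P. Li, ``On the iteration complexity of support recovery via hard thresholding pursuit,'' in \emph{Proc. ICML}, 2017.
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, 2009.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2011.
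\bibitem{RV} C. Rush and R. Venkataramanan, ``Finite sample analysis of approximate message passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{LW} G. Li and Y. Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923, 2024.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{PS} F. Pedregosa and D. Scieur, ``Acceleration through spectral density estimation,'' in \emph{Proc. ICML}, 2020.
\bibitem{Bolt} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, 2014.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' in \emph{Proc. FOCS}, 2023.
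\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:rec}}\label{app:rec}

Substituting~\eqref{eq:rep} into the definitions of $\bz^t$ and $\bw^t$ gives
\begin{equation}\label{eq:zw}
\bz^t=-\bF\bb^t+\bP\bze^t,\qquad \bw^t=\bG\ba^t+\bQ(\bb^t+\bR\ba^t).
\end{equation}
The matrix $\bR$ is upper triangular, and $\widetilde\bg_i-\bg_i\in\spn(\bq_0,\dots,\bq_i)$. So the second identity puts $\bxi^t$ in the stated span. By the first identity and~\eqref{eq:conc},
\begin{equation}\label{eq:Ra}
\bR\ba^t=\bF^\top\bz^t=-\bb^t+\bR\bze^t+O(\eta E_t).
\end{equation}
Hence $\bxi^t=\bQ\bR\bze^t+O(\eta E_t)$. Since $\norm{\bR}\le\norm{\bF}\le1+\eta$, we obtain~\eqref{eq:zxi}. In particular, $\bw^t$ and $\bD^t$ are $O(E_t)$.

Next, \eqref{eq:dyn} reads
\begin{equation}\label{eq:hnext}
\bh^{t+1}=\bPi\tG\ba^t+\bPi\bxi^t+\bD^t,
\end{equation}
which gives~\eqref{eq:h}. Multiply~\eqref{eq:hnext} by $\bG^\top$. Its first term becomes $\rho\ba^t+O(\eta E_t)$, which the momentum cancels. Thus
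\[
\bze^{t+1}=-\bU\bR\bze^t+\bd^t,\qquad \bd^t=-\tG^\top\bD^t+O(\eta E_t).
\]
By~\eqref{eq:rows}, Lemma~\ref{lem:thr} and $\chi(2m)\le\sqrt2\chi(m)$, we have $\|\bd^t\|\le D_t$. Also $\norm{\bU\bR}\le\sqrt\rho+O(\eta)$. This proves~\eqref{eq:zeta}.

Finally, $\bze^t=\rho\ba^{t-1}-\bG^\top\bQ\bb^t$ is supported on indices below $t+k$. The matrix $\bU\bR$ is strictly upper triangular, so it lowers the largest index in the support of a vector. It follows that $\bd^s=\bze^{s+1}+\bU\bR\bze^s$ is supported on indices at most $s+k$. Therefore $(\bU\bR)^j\bd^s=\bm0$ for $j>s+k$, and $(\bU\bR)^t\bze^0=\bm0$ for $t\ge k$. Unrolling the recursion, and using $n\eta\to0$, gives~\eqref{eq:memory}.

\section{Proof of Proposition~\ref{prop:fresh}}\label{app:fresh}

Here $k=0$, and $C$ denotes absolute constants. Put
\[
\ell=\ln(eN/K),\qquad \varepsilon=(\rho\ell^3)^{1/4},\qquad \nu_t=\varepsilon\rho^{t/25}\ \ (t\ge0),\qquad \nu_{-1}=\varepsilon .
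\]
For small $c$ we have $n_0\le\ln N$, $C_0\le4$ and $5\rho^{1/25}\le1$. For $t\le n_0$, $\nu_t^2$ is at least of order $N^{-2/5}$. So for large $N$, every $O(\eta)$ term is below $\rho\nu_t^2$. Choose the Gram--Schmidt signs so that $a_t^t,b_t^t\ge0$. W.h.p.\ $b^0_0=\|\bh^0\|=(1+o(1))r_0$. The union bound used for~\eqref{eq:rows} also gives $\|\bh^0\|_*\le4\sqrt M=4r_0/\sqrt\rho$.

We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\|\bh^s\|\le2r_s,\ \ b_s^s\ge r_s/2\quad(s\le t),\qquad E_s\le3r_s,\ \ \|\bw^s\|_*\le10r_s\quad(s<t).
\end{equation}
This holds for $t=0$. Assume it for some $t<n_0$.

\emph{Step 1: few indices are misplaced.} Let $s$ satisfy $E_s\le3r_s$ and $\|\bw^s\|_*\le10r_s$. Write $m=m_s$ and $\sigma=\rho^{(s+1)/2}$. By Lemma~\ref{lem:thr}, either $m\le\ln N$ or $m\le120K\sigma\sqrt{\ln(eN/m)}$. If $m\ge K\sigma$, then $\ln(eN/m)\le(s+2)\ell$, because $\ell\ge\ln(1/\rho)$. Using the monotonicity of $\psi$ when $m<K\sigma$, we find in all cases that
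\[
\psi(m)^2\le120K\sigma\big((s+2)\ell\big)^{3/2}+\psi(\ln N)^2 .
\]
Hence $\chi(m_s)^2\le C\rho\nu_s^2$. By Lemma~\ref{lem:thr} and~\eqref{eq:rows},
\begin{equation}\label{eq:src}
\|\bD^s\|\le C\nu_sr_{s+1},\qquad D_s+\|\tG^\top\bPi\bD^s\|\le C\rho\nu_s^2r_s .
\end{equation}
This applies to all $s<t$. Inserting it in~\eqref{eq:memory} gives $\|\bze^t\|\le Cr_{t+1}\sum_{s\ge(t-1)/2}\nu_s^2$. With~\eqref{eq:zxi}, we get $E_t\le3r_t$ and
\begin{equation}\label{eq:small}
\|\bze^t\|+\|\bxi^t\|\le C\nu_{t-1}r_{t+1},\qquad \|\bz^t\|\le\|\bh^t\|+C\nu_{t-1}r_t .
\end{equation}

\emph{Step 2: the remainder is spread out.} Let $\Lambda_s$ be the maximum of $\norm{\cdot}_*$ over unit vectors in $\spn(\bq_0,\dots,\bq_s)$, with $\Lambda_{-1}=0$. By~\eqref{eq:dyn} and Lemma~\ref{lem:thr}, $\|\bh^s\|_*\le25r_s/\sqrt\rho$ for $s\le t$. The vector $b_s^s\bq_s$ is $\bh^s$ minus its projection on the earlier span. So~\eqref{eq:ind} gives $\|\bq_s\|_*\le50/\sqrt\rho+4\Lambda_{s-1}$. Thus $\Lambda_s\le50/\sqrt\rho+5\Lambda_{s-1}$, and $\Lambda_t\le C5^t/\sqrt\rho$. Since $\bxi^t$ lies in this span,
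\begin{equation}\label{eq:xistar}
\|\bxi^t\|_*\le C5^t\nu_{t-1}r_t\le C\varepsilon r_t .
\end{equation}
By~\eqref{eq:rows}, $\|\bw^t\|_*\le4\|\bz^t\|+\|\bxi^t\|_*\le10r_t$. So~\eqref{eq:src} also holds for $s=t$, and~\eqref{eq:h} gives
\begin{equation}\label{eq:up}
\|\bh^{t+1}\|/r_{t+1}\le\|\bh^t\|/r_t+C\nu_{t-1}.
\end{equation}

\emph{Step 3: each error points in a new direction.} Take coordinate $t$ of~\eqref{eq:Ra}. Since $\bze^t$ is supported below $t$, it reads $R_{tt}a_t^t=-b_t^t+O(\eta r_t)$. Hence $a_t^t\ge b_t^t-O(\eta r_t)$.

Next multiply~\eqref{eq:hnext} by $\bG^\top\bPi$ and take coordinate $t$. By~\eqref{eq:conc} and $\bxi^t\in\spn(\bq_0,\dots,\bq_t)$,
\[
U_{t,t+1}b^{t+1}_{t+1}=\rho a_t^t+(\tG^\top\bPi\bD^t)_t+O(\eta r_t).
\]
Since $|U_{t,t+1}|\le\sqrt\rho+O(\eta)$, inequality~\eqref{eq:src} yields
\begin{equation}\label{eq:down}
b^{t+1}_{t+1}/r_{t+1}\ge b_t^t/r_t-C\nu_t^2 .
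\end{equation}

Sum~\eqref{eq:up} and~\eqref{eq:down} over the steps so far, using $\sum_s\nu_s\le C\varepsilon$. This gives
\[
(1-C\varepsilon)r_{t+1}\le b_{t+1}^{t+1}\le\|\bh^{t+1}\|\le(1+C\varepsilon)r_{t+1},
\]
which closes the induction when $c$ is small. In the same way, $(1-C\varepsilon)r_t\le a_t^t\le\|\bz^t\|\le(1+C\varepsilon)r_t$. So $\ba^t$ is within $C\sqrt\varepsilon\,r_t$ of $r_t$ times the $t$th coordinate vector. By~\eqref{eq:rows} and~\eqref{eq:xistar}, $\|\bw^t-r_t\widetilde\bg_t\|_*\le C\sqrt\varepsilon\,r_t$. This is~\eqref{eq:fresh} with $\bn^t=\sqrt M\,\widetilde\bg_t$.

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

Here $C$ may depend on the two ratios, but not on $k$. We work on the events of Lemmas~\ref{lem:gauss} and~\ref{lem:thr}, at times up to $n_0$.

\emph{Step 1: the rate.} We have $\|\bw^t\|\le CE_t$ and
\begin{equation}\label{eq:topm}
\|\cH_m(\bw^t)\|\le C_0\chi(m)\|\bz^t\|+\|\bxi^t\| .
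\end{equation}
Lemma~\ref{lem:thr} gives $m_t\le\ln N+CK(E_t/\sqrt K)^{2/3}$. Hence $\chi(m_t)\le C(E_t/\sqrt K)^{1/4}+\eta$. Put $\epsilon_t=C((E_t/\sqrt K)^{1/4}+\eta)$. Proposition~\ref{prop:rec} and~\eqref{eq:topm} then give
\[
\|\bze^{t+1}\|\le\sqrt\rho\|\bze^t\|+\epsilon_tE_t,\qquad \|\bh^{t+1}\|\le\sqrt\rho\|\bh^t\|+4\|\bze^t\|+\epsilon_tE_t .
\]
For $\lambda\in(\sqrt\rho,1)$, let $L=8/(\lambda-\sqrt\rho)$ and $V_t=\|\bh^t\|+L\|\bze^t\|$. Then $V_{t+1}\le\lambda V_t$ whenever $\epsilon_t\le2/L^2$.

We have $E_0\le C\gamma_0\sqrt K$. So for small $\gamma_0$, this condition holds at all times with $\lambda=(1+\sqrt\rho)/2$, and $E_t$ decays geometrically. For any other fixed $\lambda$, the condition therefore holds after a bounded number of steps. Since $n_0=O(\ln K)$, we conclude that $E_t\lesssim r_t$. Here and below, $\lesssim$ hides a factor $K^{o(1)}$ that is uniform in $t$.

\emph{Step 2: the remainder.} Suppose that, for some $a\in[0,1/4]$ and all $t$,
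\begin{equation}\label{eq:boot}
\|\bze^t\|\lesssim r_t(\rho^{at}+K^{-1/2}).
\end{equation}
Step 1 gives this for $a=0$. Put $u_t=\sqrt{m_t/K}$. By~\eqref{eq:zxi} and~\eqref{eq:topm}, $\|\cH_{m_t}(\bw^t)\|\lesssim r_t(u_t+\rho^{at})$. Lemma~\ref{lem:thr} says that $u_t\lesssim K^{-1/2}$ or $u_t^3\lesssim\rho^{t/2}(u_t+\rho^{at})$. Since $a\le(1+2a)/6\le1/4$, it follows that
\[
u_t\lesssim\rho^{(1+2a)t/6}+K^{-1/2},\qquad D_t\lesssim r_t\big(\rho^{(1+8a)t/6}+K^{-1/2}\big).
\]
By~\eqref{eq:memory}, inequality~\eqref{eq:boot} now holds with $(1+8a)/12$ in place of $a$. The boundedly many times $t<k$ are covered by Step 1. The iterates of $a\mapsto(1+8a)/12$ increase from $0$ to $1/4$. So~\eqref{eq:boot} holds for every fixed $a<1/4$.

\emph{Step 3: lock-in.} By~\eqref{eq:topm} with $m=1$,
\[
\|\bw^t\|_\infty\lesssim\rho^{t/2}(1+\sqrt K\rho^{at}).
\]
Fix $\gamma\in(0,1)$ and take $a=1/(4+2\gamma)$. For $(2+\gamma)\ln K/\ln(1/\rho)\le t<n_0$, we get $\|\bw^t\|_\infty\le K^{-1-\gamma/2+o(1)}$. W.h.p.\ this is below $\xmin/2$, so $S_{t+1}=\Ss$. Proposition~\ref{prop:stay} applies at time $n_0$. Since $\gamma$ is arbitrary, the theorem follows.

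\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $C$ may depend on $\rho$. The hypothesis says that $\rho^{-t}=o(K^2\ln K)$. Choose $\theta_0\to0$ such that
\begin{equation}\label{eq:theta}
K\theta_0\to\infty,\qquad \theta_0^2\rho^{-t}=o(\ln K).
\end{equation}

\emph{Step 1: one small entry.} List the nonzero entries of $\xs$ in random order as $X_1,\dots,X_K$. Let $Z$ count those with $|X_i|\le\theta_0$, so that $\E Z\to\infty$. By symmetry,
\[
\prob(\text{success})\le\prob\big(Z<\tfrac12\E Z\big)+\frac{2\E[Z\,\mathbf 1_{\text{success}}]}{\E Z}=o(1)+2\prob\big(\text{success}\,\big|\,|X_K|\le\theta_0\big).
\]
Condition on $X_K=\theta$, on the set $S'$ of the other $K-1$ locations, and on the columns $\bm c_j$, $j\notin S'$, of $\bA$. Give all of this to the algorithm. We may assume that $\|\bm c_j\|\le2$ for all $j$, since this holds w.h.p. With $\bB=\bA_{S'}$ and $\bx\sim\cN(\bm0,\bI_{K-1})$, the input is
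\[
\by=\bB\bx+\be,\qquad \be=\theta\bm c_j .
\]
The index $j$ is uniform on the $N-K+1$ indices outside $S'$, and the algorithm must find it.

\emph{Step 2: reduction to a Wishart matrix.} We use a rotation argument of a standard type; compare~\cite{Chewi}. For any fixed $\be$, replacing $(\bB,\bx)$ by $(\bB\bO,\bO^\top\bx)$, with $\bO$ an independent Haar matrix, leaves the law of the run unchanged. Sample $\bO$ only as it is needed.
\begin{itemize}
\item When $\bO$ must be applied to a new direction, its image is a uniform unit vector orthogonal to all images so far. Obtain it by orthonormalizing the next of $t$ Gaussian vectors $\bm\omega_1,\dots,\bm\omega_t$, drawn in advance.
\item When $\bO^\top$ must be applied to the new component of some $\bB^\top\bp$, draw its direction uniformly from the remaining orthogonal complement.
\end{itemize}
This simulation needs only the inner products among the vectors $\bm\omega_i$ and $\bB^\top\bp$, and their images under $\bB$. These are determined by the $\bm\omega_i$, the $\bB\bm\omega_i$, and $t$ products with $\bB\bB^\top$.

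Rotate so that the $\bm\omega_i$ span the first $t$ coordinates. Reveal the corresponding columns of $\bB$ and entries of $\bx$, and subtract their contributions from $\by$ and $\bB\bB^\top$. Fix them and all other auxiliary randomness. From now on $\bB$ has $K'=K-1-t$ columns. The algorithm is deterministic, receives $\by=\bB\bx+\be$, and makes $t$ products with $\bW=\bB\bB^\top$. We may take its queries $\bp_0,\dots,\bp_{t-1}$ to be orthonormal. Let $\prob_{\be}$ denote the law of this experiment, for an arbitrary fixed $\be$.

\emph{Step 3: the likelihood.} Call $(\bW,\bu)=(\bB\bB^\top,\bB\bx)$ a \emph{pair of type $(m,k)$} if $\bB$ has $k$ independent $\cN(\bm0,\bI/M)$ columns in an $m$-dimensional space, and $\bx\sim\cN(\bm0,\bI_k)$ is independent of $\bB$. Put $s=\|\bx\|=(\bu^\top\bW^\dagger\bu)^{1/2}$. We need two facts.
\begin{enumerate}[label=(F\arabic*)]
\item Rotate $\R^k$ so that $\bx$ lies on the first axis. This shows that $(\bu,s)$ has density proportional to
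\[
s^{k-m-1}\exp\Big(-\frac{s^2}2-\frac{M\|\bu\|^2}{2s^2}\Big),
\]
and that $\bW=\bu\bu^\top/s^2+\bW'$. Here $\bW'$ is an independent Wishart matrix with $k-1$ degrees of freedom and scale $\bI/M$.
\item Fix a unit vector $\bp$, and rotate so that $\bB^\top\bp$ lies on the first axis. This shows that
\[
\bl=\frac{\bW\bp}{\sqrt{\bp^\top\bW\bp}},\qquad \alpha=\frac{\ip{\bp}{\bu}}{\ip{\bp}{\bl}},\qquad (\bW-\bl\bl^\top,\ \bu-\alpha\bl)
\]
are independent. The variable $\alpha$ is $\cN(0,1)$, and the last object is a pair of type $(m-1,k-1)$ in $\bp^\perp$. Without $\bu$, this is the Wishart property used in~\cite{BHSW}.
\end{enumerate}
Let $\pi$, $\phi$, $\varphi$ and $\varphi_1$ be the densities of $\bl$, $\alpha$, $\bu$ and $\bu-\alpha\bl$. By (F2), the conditional density of $\bl$ given $\bu$ is
\begin{equation}\label{eq:cond}
\frac{\pi(\bl)\,\phi(\alpha)\,\varphi_1(\bu-\alpha\bl)}{\ip{\bp}{\bl}\,\varphi(\bu)} .
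\end{equation}
Given $(\bu,\bl)$, the matrix $\bW-\bl\bl^\top$ has the conditional law that (F1) assigns to the smaller pair. These conditional laws are continuous in $\bu\ne\bm0$. So the statements hold for every $\bu\ne\bm0$ and every $\bp$, and they remain valid when $\bp$ is chosen after seeing $\bu$.

Iterate this along the run. Put $\bW_0=\bW$, and
\[
\bl_i=\frac{\bW_i\bp_i}{\sqrt{\bp_i^\top\bW_i\bp_i}},\qquad \bW_{i+1}=\bW_i-\bl_i\bl_i^\top .
\]
The algorithm observes exactly $(\by,\bl_0,\dots,\bl_{t-1})$. For any vector $\bv$, define linear functions of $\bv$ by
\[
\bv_0=\bv,\qquad \alpha_i(\bv)=\frac{\ip{\bp_i}{\bv_i}}{\ip{\bp_i}{\bl_i}},\qquad \bv_{i+1}=\bv_i-\alpha_i(\bv)\bl_i .
\]
Let $\bu=\by-\be$ and $s_i^2=\bu_i^\top\bW_i^\dagger\bu_i$. Then $s_{i+1}^2=s_i^2-\alpha_i(\bu)^2$. Given $\by$ and the first $i$ answers, $(\bW_i,s_i)$ has the conditional law (F1) of a pair of type $(M-i,K'-i)$ with vector $\bu_i$.

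The factors $\varphi$ in~\eqref{eq:cond} telescope. Hence the density $f_{\be}$ of $(\by,\bl_0,\dots,\bl_{t-1},s_t)$ is a factor that does not depend on $\be$, times $\exp(-\cQ(\by-\be)/2)$, where
\[
\cQ(\bv)=\sum_{i<t}\alpha_i(\bv)^2+\frac{M\|\bv_t\|^2}{s_t^2}.
\]
The parallelogram law gives $\sqrt{f_{\bm0}f_{2\be}}=f_{\be}\exp(-\cQ(\be)/2)$. By the Cauchy--Schwarz inequality, every event $\mathcal E$ determined by the observations satisfies
\begin{equation}\label{eq:change}
\prob_{\be}(\mathcal E)\le\prob_{\be}\big(\cQ(\be)>\tfrac12\ln N\big)+N^{1/4}\sqrt{\prob_{\bm0}(\mathcal E)} .
\end{equation}

\emph{Step 4: the gain per round.} We claim that w.h.p.\ under $\prob_{\be}$, uniformly in $\be$ and in the algorithm,
\begin{equation}\label{eq:info}
\cQ(\be)\le C\rho^{-t}\|\be\|^2 .
\end{equation}
Put $\lambda_i=s_i^2/M$ and $\kappa_i=\|\bu_i\|^2/s_i^2$. The $\lambda_i$ decrease from $\lambda_0$, which is $\rho+o(1)$ w.h.p. By (F1), the conditional density of $\ln s_i$ is proportional to $e^{-V}$, where
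\[
V'=M-K'+s_i^2-M\kappa_i,\qquad V''=2s_i^2+2M\kappa_i .
\]
Integration by parts gives $\E V'=0$ and $\E(V')^2=\E V''$. Since $\E s_i^2\le K$, it follows that $\E(V')^2\le6M$. Chebyshev's inequality and $t=O(\ln N)$ show that w.h.p., for all $i<t$,
\begin{equation}\label{eq:kappa}
\kappa_i=1-\rho+\lambda_i+O(\eta).
\end{equation}

Fix $i$. Write $\kappa=\kappa_i$, $\lambda=\lambda_i$ and $\widehat\bu=\bu_i/\|\bu_i\|$. By homogeneity, assume for now that $\|\be_i\|=1$. Put
\[
b=\ip{\bp_i}{\be_i},\qquad c=\ip{\bp_i}{\widehat\bu},\qquad d=\ip{\widehat\bu}{\be_i}.
\]
By (F1),
\[
\bW_i\bp_i=\kappa c\,\widehat\bu+\omega\bp_i+\sqrt\omega\,\bff .
\]
Given the past, $M\omega$ is chi-square with $K'-i-1$ degrees of freedom, and $\bff$ is $\cN(\bm0,\bI/M)$ on the orthogonal complement of $\bp_0,\dots,\bp_i$. So w.h.p., for all $i<t$, the quantities $\omega-\rho$, $\|\bff\|^2-1$, $\ip{\bff}{\widehat\bu}$ and $\ip{\bff}{\be_i}$ are $O(\eta)$.

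Let $\Gamma=\bp_i^\top\bW_i\bp_i=\omega+\kappa c^2$. Since $\alpha_i(\bu)^2=s_i^2\kappa c^2/\Gamma$,
\[
\lambda_{i+1}=\lambda\omega/\Gamma,\qquad \delta_i:=\lambda_i-\lambda_{i+1}=\lambda\kappa c^2/\Gamma .
\]
Using~\eqref{eq:kappa},
\[
\|\bW_i\bp_i\|^2=\kappa c^2(\kappa+2\rho)+\rho(1+\rho)+O(\eta)=(1+\rho+\delta_i)\Gamma+O(\eta).
\]
Now $\be_{i+1}=\be_i-(b/\Gamma)\bW_i\bp_i$. Therefore
\begin{align*}
\Gamma\|\be_{i+1}\|^2&=\Gamma-2b(\kappa cd+\rho b)+(1+\rho+\delta_i)b^2+O(\eta)\\
&=\rho+(1-\rho)(b^2+c^2-2bcd)+\lambda(c^2-2bcd)+\delta_ib^2+O(\eta).
\end{align*}
The Gram determinant of the unit vectors $\bp_i,\widehat\bu,\be_i$ is nonnegative. This says that $b^2+c^2-2bcd\le1-d^2$. Also $2\lambda|cd|\le(1-\rho)d^2+\lambda^2c^2/(1-\rho)$, and $\lambda c^2=\delta_i\Gamma/\kappa\le C\delta_i$. It follows that
\[
\Gamma\|\be_{i+1}\|^2\le1+C\delta_i+O(\eta).
\]
Removing the normalization, we have proved
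\[
\frac{\|\be_{i+1}\|^2}{\lambda_{i+1}}\le\frac{1+C\delta_i+O(\eta)}{\rho}\cdot\frac{\|\be_i\|^2}{\lambda_i}.
\]
Since $\sum_i\delta_i\le\lambda_0$ and $t\eta\to0$, this gives $\|\be_i\|^2/\lambda_i\le C\rho^{-i}\|\be\|^2$ for all $i\le t$. Moreover $\alpha_i(\be)^2\le\|\be_i\|^2/\omega\le C\rho^{-i}\|\be\|^2$. Summing over $i$ proves~\eqref{eq:info}.

\emph{Step 5: conclusion.} For $\be=\theta\bm c_j$, equations~\eqref{eq:theta} and~\eqref{eq:info} give $\cQ(\be)=o(\ln N)$ w.h.p. Let $\mathcal E_j$ be the event that the algorithm outputs $S'\cup\{j\}$. These events are disjoint, and $\prob_{\bm0}$ does not depend on $j$. Averaging~\eqref{eq:change} over $j$ bounds the conditional probability of success by
\[
o(1)+N^{1/4}(N-K+1)^{-1/2}=o(1).
\]
Step 1 completes the proof.

\end{document}
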